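\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\dd}{\mathrm d}
\newcommand{\ds}{\,\mathrm ds}
\newcommand{\dw}{\,\mathrm dW}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Stability Thresholds for Restarted Pre-commitment Control of Linear Systems with Mean-Field Quadratic Costs}
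\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a controller that repeatedly restarts the pre-commitment optimal control of an infinite-horizon linear-quadratic mean-field problem from the current state. The plant is stabilizable, the weights are positive definite and, in the main results, conditional expectations enter only the cost. Let the weight on the mean be $\beta$ times the weight on the fluctuation. For constant coefficients, mean-square stability holds for all plants and all deterministic restart times if and only if $\beta\le2$. It holds for all plants and all stopping times if and only if $\beta\le4/3$. For bounded random coefficients the threshold is $1$. In the constant case we also find the exact stability regions under two-sided bounds on the ratio of the weights, and the exact worst-case ratio of the expected quadratic cost to its minimum. If conditional expectations also enter the dynamics, no condition on the weights suffices, and we give a sufficient test for deterministic restart times.
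\end{abstract}

\section{Introduction}
Linear-quadratic (LQ) control with mean-field (MF) terms lets a designer weigh the mean of a trajectory and the fluctuation around it separately. Yong \cite{Yong13} solved the finite-horizon problem by two Riccati equations. Huang {\em et al.} \cite{HLY} treated the infinite horizon, and Sun {\em et al.} \cite{SYZ} recently characterized stabilizability. When the mean is conditioned on the information at the planning time, the problem is time-inconsistent \cite{Yong17}: once some noise has been observed, the rest of an optimal plan need not be optimal.

Three responses to this difficulty go back to Strotz \cite{Strotz}. The controller can commit to the first plan. It can seek an equilibrium among its successive selves, as in Yong \cite{Yong17} and, for non-exponential discounting in infinite horizon, Chen {\em et al.} \cite{CLW}. Or it can simply plan again. Pedersen and Peskir \cite{PP} and Chen and Zhou \cite{CZ} analyzed the third response for finite-horizon mean-variance portfolios. Jin {\em et al.} \cite{JYZ} studied a different kind of replanning, between two populations in an MF game. In stochastic predictive control, guarantees are commonly obtained by restricting resets of the nominal state, or by avoiding them; see Farina {\em et al.} \cite{Farina} and Hewing {\em et al.} \cite{Hewing}.

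Our starting point is Li {\em et al.} \cite{LLX}, who learn the infinite-horizon pre-commitment gains $(K,\wh K)$ by policy iteration. These gains do not depend on the initial pair, and \cite{LLX} proposes to reuse them whenever the controller restarts. Every stage is then the beginning of an optimal, stabilizing plan. For online use, however, it is the concatenation of the stages that must be stable, and this is not examined there. We show that it can fail even for a scalar plant that is stable without control, and we determine when it cannot fail.

Let $\ell$ and $\wh\ell$ be the positive definite weights on the fluctuation and on the mean. Consider stabilizable plants of all dimensions, with MF terms in the cost only. For $\wh\ell=\beta\ell$, our results read as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Coefficients & Restart times & Always mean-square stable if and only if\\
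\hline
constant & deterministic & $\beta\le2$\\
constant & stopping times & $\beta\le4/3$\\
bounded, random & either kind & $\beta\le1$\\
\hline
\end{tabular}
\end{center}
We know of no earlier thresholds of this kind. In more detail, the paper contributes in three respects.

(i) Stability Aspect: For constant coefficients, MF terms in the cost only, and $\alpha\ell\le\wh\ell\le\beta\ell$, we attach an explicit number $q=q(\alpha,\beta)$ to each kind of restart times. If $q\le1$, restarting is stable, however frequent it is. If $q<1$, the expected integral of $\ell$ is at most $1/(1-q^2)$ times its minimum (Theorem \ref{th:safe}).

(ii) Sharpness Aspect: In the same setting this factor is the best possible, and for $q>1$ the second moment can grow exponentially (Theorem \ref{th:sharp}). One input and one Brownian motion suffice. For deterministic times the state is scalar; for stopping times its dimension depends on $(\alpha,\beta)$ and on the accuracy sought.

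(iii) Model Aspect: With random coefficients and MF terms in the cost only, $\wh\ell\le\ell$ still gives stability, but every $\beta>1$ admits a counterexample (Theorem \ref{th:random}). With constant coefficients and MF terms in the dynamics, no condition on the weights suffices. There the auxiliary function of \cite{LLX} gives a sufficient test for deterministic times (Proposition \ref{pr:mf}).

Several ingredients are borrowed. The number $2$ is a counterpart of the gain-reduction margin $1/2$ of LQ regulators \cite{SA}. The number $4/3$ is tied to Doob's $L^2$ inequality, and the game in Lemma \ref{le:source} is a discrete form of its classical extremal martingales \cite{DG}. Approximation of functionals by bilinear systems is also classical \cite{Sussmann}. Combining random signs with the Hilbert kernel is an idea from the vector Carleson embedding problem \cite{NPTV}, and identity \eqref{det} is a discrete analogue of one in \cite{FS}.

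Section \ref{Sec2} formulates the problem. Section \ref{Sec3} proves stability and Section \ref{Sec4} proves sharpness. Section \ref{Sec5} treats random coefficients, and Section \ref{Sec6} gives an example.

\emph{Notation:} $W$ is a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. We write $\mathcal S^n_{++}$ for the positive definite matrices, $|x|_P^2=\langle Px,x\rangle$, and $\one$ for a vector of ones. A quadratic form and its symmetric bilinear form share one symbol. The pair $[A,C]$ is called stable if $\dd X=AX\ds+CX\dw$ is exponentially stable in mean square. The letter $c$ denotes finite constants that may change from line to line.

\section{Problem Formulation and Preliminaries}\label{Sec2}
\subsection{The Pre-commitment Problem}
Consider the system with constant coefficients
\begin{equation}\label{sys}
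\begin{aligned}
\dd X&=\big\{AX+\ol A\E_t[X]+Bu+\ol B\E_t[u]\big\}\ds\\
&\quad+\big\{CX+\ol C\E_t[X]+Du+\ol D\E_t[u]\big\}\dw,\qquad X(t)=x,
\end{aligned}
\end{equation}
where $X\in\R^n$ and $u\in\R^m$. Put $\wh A=A+\ol A$, and likewise for $B,C,D$. A progressively measurable control is {\em admissible} if $z=(X,u)$ is square integrable on $\Omega\times[t,\infty)$. Let
\[
\ell(x,u)=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle,
\]
and define $\wh\ell$ in the same way from $\wh Q,\wh S,\wh R$. The cost of \cite{LLX} can be written as
\begin{equation}\label{cost}
J(t,x;u)=\E_t\int_t^\infty\Big\{\ell\big(z-\E_t[z]\big)+\wh\ell\big(\E_t[z]\big)\Big\}\ds .
\end{equation}

\begin{assumption}\label{as1}
The forms $\ell$ and $\wh\ell$ are positive definite. There are gains $K',\wh K'$ such that $[A+BK',C+DK']$ is stable and $\wh A+\wh B\wh K'$ is Hurwitz.
\end{assumption}

We recall the solution, with the two algebraic Riccati equations written as completed squares.

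\begin{proposition}[\cite{RZ,HLY,LLX}]
Under Assumption \ref{as1}, there are unique $P,\wh P\in\mathcal S^n_{++}$ and $K,\wh K\in\R^{m\times n}$ such that, for all $(x,u)$,
\begin{align}
2\langle Px,Ax+Bu\rangle+|Cx+Du|_P^2+\ell(x,u)&=|u-Kx|_H^2,\label{R1}\\
2\langle\wh Px,\wh Ax+\wh Bu\rangle+|\wh Cx+\wh Du|_P^2+\wh\ell(x,u)&=|u-\wh Kx|_{\wh H}^2,\label{R2}
\end{align}
where $H=R+D^\top PD$ and $\wh H=\wh R+\wh D^\top P\wh D$. The pair $[A+BK,C+DK]$ is stable, $\wh A+\wh B\wh K$ is Hurwitz, and $u=K(X-\E_t[X])+\wh K\E_t[X]$ is the unique minimizer of \eqref{cost}.
\end{proposition}

The main results concern plants whose dynamics do not depend on the planning time.

\begin{assumption}\label{as2}
The matrices $\ol A,\ol B,\ol C,\ol D$ vanish.
\end{assumption}

\subsection{Restart Rules}
A {\em rule} is a sequence $\tau$ of $[0,\infty]$-valued stopping times $0=\tau_0\le\tau_1\le\cdots$ with $\tau_k\to\infty$ almost surely. It is a {\em schedule} if the times are deterministic. Let $\tau(s)=\max\{\tau_k:\tau_k\le s\}$. At each $\tau_k$ the controller adopts the optimal plan for the current state. The planned mean $\bar X$ and the deviation $Y$ therefore obey
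\begin{equation}\label{loop}
\left\{\begin{aligned}
\dd\bar X&=(\wh A+\wh B\wh K)\bar X\ds,\\
\dd Y&=(A+BK)Y\ds+\big\{(C+DK)Y+(\wh C+\wh D\wh K)\bar X\big\}\dw
\end{aligned}\right.
\end{equation}
between restarts. They start from $(x,0)$, and each restart replaces $(\bar X,Y)$ by $(\bar X+Y,0)$. The state and the control are $X=\bar X+Y$ and $u=KY+\wh K\bar X$. Since $|\bar X(s)|\le c\sup_{r\le s}|X(r)|$, Gronwall's inequality bounds all moments of $\sup_{s\le T}|X(s)|$ for finite $T$. Set
\[
\cC(x;\tau)=\E\int_0^\infty\ell(X,u)\ds .
\]
Under Assumption \ref{as2}, identity \eqref{R1} shows that the minimum of this integral over all admissible controls is $\langle Px,x\rangle$.

\begin{definition}
A class of rules is {\em safe} for a system if $\cC(x;\tau)\le c|x|^2$ for all $x$ and all $\tau$ in the class. A rule {\em destabilizes} the system if $\limsup_{s\to\infty}s^{-1}\log\E|X(s)|^2>0$ for some $x$.
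\end{definition}

\noindent{\bf Problem (R).} Find all $0<\alpha\le\beta$ for which the class of schedules, or the class of all rules, is safe for every system that satisfies Assumptions \ref{as1}, \ref{as2} and
\begin{equation}\label{sand}
\alpha\ell\le\wh\ell\le\beta\ell .
\end{equation}

\section{Stability under Restarts}\label{Sec3}
\subsection{MF Terms in the Cost}
Let Assumptions \ref{as1}, \ref{as2} and \eqref{sand} hold. Put $a=\alpha-1$, $b=\beta-1$ and
\begin{equation}\label{q}
q_{\rm sch}=\max\{|a|,|b|\},\qquad
q_{\rm all}=\max_{a\le\vartheta\le b}\frac{2\sqrt{(a+b)\vartheta-ab}}{1-\vartheta},
\end{equation}
with $q_{\rm all}=\infty$ if $\beta\ge2$.

Call a rule {\em finite} if it has no restart after some deterministic time. For such a rule $z=(X,u)$ is square integrable, because \eqref{loop} is stable. On square integrable pairs we use the inner product $(z_1,z_2)=\E\int_0^\infty\ell(z_1,z_2)\ds$ and its norm $\|\cdot\|$. Define $\Theta$ by $\wh\ell-\ell=\ell(\Theta\,\cdot,\cdot)$. It is self-adjoint, with spectrum in $[a,b]$. Let
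\[
F=\wh K-K,\qquad w=u-KX=F\bar X,\qquad\|w\|_H^2=\E\int_0^\infty|w|_H^2\ds .
\]
We split the state as $X=X_1+X_2$, where
\[
\begin{aligned}
\dd X_1&=\{(A+BK)X_1+Bw\}\ds,&X_1(0)&=0,\\
\dd X_2&=(A+BK)X_2\ds+(CX+Du)\dw,&X_2(0)&=x.
\end{aligned}
\]
Then $z=v+\zeta$, with $v=(X_1,KX_1+w)$ and $\zeta=(X_2,KX_2)$. Both are square integrable, since $A+BK$ is Hurwitz.

\begin{lemma}\label{le:rel}
For every finite rule, with $c$ depending only on the system,
\begin{gather}
\|z\|^2=\langle Px,x\rangle+\|w\|_H^2,\label{e1}\\
\|v\|\le\|w\|_H,\qquad(v,\zeta)^2\le c\|\zeta\|^2\big(\|w\|_H^2-\|v\|^2\big),\label{e2}\\
\|w\|_H^2\le(\Theta v,v)-2(\Theta v,z).\label{e3}
\end{gather}
For a finite schedule, we also have
\begin{equation}\label{e4}
\|w\|_H^2=-(\Theta v,z).
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula for $\langle PX,X\rangle$ and \eqref{R1} give \eqref{e1}.

Let $(X',u')$ be any linear combination of $v$ and $\zeta$. The drift of $X'$ is $AX'+Bu'$. For symmetric $\Pi$, the function $\E\langle\Pi X_1,X'\rangle$ vanishes at $0$ and at $\infty$. Its derivative has no It\^o term, because $X_1$ has no martingale part. Hence, when a form $2\langle\Pi x,Ax+Bu\rangle$ is polarized at $v$ and $(X',u')$, its expected integral is zero.

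Let $(\cdot,\cdot)_*$ be the semi-inner product obtained from $|Cx+Du|_P^2$ in place of $\ell$. The map $(x,u)\mapsto u-Kx$ sends $v$ to $w$ and $\zeta$ to $0$. Polarizing \eqref{R1} therefore gives
\[
\|v\|^2+(v,v)_*=\|w\|_H^2,\qquad(v,\zeta)+(v,\zeta)_*=0 .
\]
The Cauchy--Schwarz inequality now proves \eqref{e2}.

Next, subtracting \eqref{R1} from \eqref{R2} gives
\begin{equation}\label{R3}
2\langle(\wh P-P)x,Ax+Bu\rangle+(\wh\ell-\ell)(x,u)+|u-Kx|_H^2=|u-\wh Kx|_{\wh H}^2 .
\end{equation}
The map $(x,u)\mapsto u-\wh Kx$ sends $z$, $\zeta$, $v$ to $-FY$, $-FX_2$, $F(X_2-Y)$, respectively. Polarize \eqref{R3} at $(v,z)$ and at $(v,z+\zeta)$ to obtain
\begin{align}
(\Theta v,z)+\|w\|_H^2&=-\E\int_0^\infty\langle\wh HF(X_2-Y),FY\rangle\ds,\label{p1}\\
(\Theta v,2z-v)+\|w\|_H^2&=\E\int_0^\infty\big\{|FY|_{\wh H}^2-|FX_2|_{\wh H}^2\big\}\ds.\label{p2}
\end{align}
Fix $s$, and consider the martingale $\cN(r)=\wh H^{1/2}Fe^{(A+BK)(s-r)}X_2(r)$, $r\le s$. Between restarts, $Y$ solves the same equation as $X_2$, and it vanishes at each restart. Thus
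\[
\wh H^{1/2}FX_2(s)=\cN(s),\qquad\wh H^{1/2}FY(s)=\cN(s)-\cN(\tau(s)).
\]
For a schedule, $\cN(\tau(s))$ and $\cN(s)-\cN(\tau(s))$ are orthogonal, so \eqref{p1} gives \eqref{e4}. In general $\tau(s)$ is not a stopping time, but
\[
\E|\cN(s)-\cN(\tau(s))|^2\le\sum_k\E|\cN(\tau_{k+1}\wedge s)-\cN(\tau_k\wedge s)|^2\le\E|\cN(s)|^2 .
\]
So the right side of \eqref{p2} is nonpositive, which is \eqref{e3}.
\end{proof}

\begin{theorem}\label{th:safe}
Let Assumptions \ref{as1}, \ref{as2} and \eqref{sand} hold. Take $q=q_{\rm sch}$ for the class of schedules and $q=q_{\rm all}$ for the class of all rules. If $q\le1$, the class is safe. If $q<1$, every rule in it satisfies
\begin{equation}\label{bound}
\cC(x;\tau)\le\frac{\langle Px,x\rangle}{1-q^2}.
\end{equation}
Moreover, $q_{\rm sch}\le1$ if and only if $\beta\le2$, and $q_{\rm all}\le1$ if and only if
\begin{equation}\label{region}
\beta\le\begin{cases}
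1+\frac12\big(\sqrt{4\alpha-3\alpha^2}-\alpha\big),&\alpha<1/3,\\
4/3,&\alpha\ge1/3.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Deleting the restarts after time $T$ does not change the trajectory on $[0,T]$. It is therefore enough to prove uniform bounds for finite rules. Assume $q\le1$ and $w\ne0$, since \eqref{e1} settles the case $w=0$. Then $v\ne0$, and $g=\|v\|/\|w\|_H$ lies in $(0,1]$. We claim that, with $c_0=\frac12\min\{1,\alpha\}$,
\begin{equation}\label{gain}
\|w\|_H\le q\big[1-c_0(1-g)\big]\|z\|.
\end{equation}
For schedules, \eqref{e4} gives $\|w\|_H\le qg\|z\|$, which implies \eqref{gain}. For general rules, put $\vartheta=(\Theta v,v)/\|v\|^2\in[a,b]\subset(-1,1)$. Since $(\Theta-a)(b-\Theta)\ge0$,
\[
2\|\Theta v\|\le2\sqrt{(a+b)\vartheta-ab}\,\|v\|\le q(1-\vartheta)\|v\|.
\]
Inserting this in \eqref{e3}, we find
\[
\|w\|_H\le q\,\frac{g(1-\vartheta)}{1-\vartheta g^2}\,\|z\|
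=q\Big[1-\frac{(1-g)(1+\vartheta g)}{1-\vartheta g^2}\Big]\|z\|,
\]
and \eqref{gain} follows again. For $q<1$, \eqref{gain} and \eqref{e1} prove \eqref{bound}.

Let $q=1$, and suppose that the class is not safe. Then there is a sequence of finite rules and initial states with $\|z\|=1$ and $x\to0$. By \eqref{e1}, $\|w\|_H\to1$. Then \eqref{gain} gives $\|v\|\to1$, and \eqref{e2} gives $(v,\zeta)\to0$. Hence $\|\zeta\|^2=1-\|v\|^2-2(v,\zeta)\to0$. Now \eqref{e3} yields
\[
1\le-(\Theta z,z)+o(1)\le1-\alpha+o(1),
\]
a contradiction.

It remains to identify the regions. The claim for $q_{\rm sch}$ follows from $a>-1$. The inequality $q_{\rm all}\le1$ means that $b<1$ and that $f(\vartheta)=(1-\vartheta)^2-4(a+b)\vartheta+4ab$ is nonnegative on $[a,b]$. At either endpoint $f(\vartheta)=(1+\vartheta)(1-3\vartheta)$, so the endpoint conditions amount to $b\le1/3$.

The vertex $1+2(a+b)$ of $f$ lies in $(a,b)$ exactly when $-\alpha/2<b<1-2\alpha$, which requires $\alpha<2/3$. The value of $f$ there is $-4\psi(b)$, where $\psi(b)=b^2+\alpha b+\alpha^2-\alpha$. The function $\psi$ increases for $b>-\alpha/2$, and
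\[
\psi(1-2\alpha)=(1-\alpha)(1-3\alpha),\qquad\psi(1/3)=(\alpha-1/3)^2 .
\]
So the vertex imposes no condition if $\alpha\ge1/3$. If $\alpha<1/3$, it lowers the bound on $b$ to the larger root of $\psi$. This is \eqref{region}.
\end{proof}

\subsection{MF Terms in the Dynamics}
Without Assumption \ref{as2}, a restart changes the plant itself, and no condition on the weights can ensure safety. For example, $\dd X=-X\ds+2\E_t[X]\dw$ satisfies Assumption \ref{as1} for all positive definite weights. A stage of length $h$ multiplies $\E|X|^2$ by $(1+4h)e^{-2h}$, which exceeds $1$ at $h=1/2$.

There is, however, a test that uses only quantities computed by the algorithm of \cite{LLX}. At the optimal gains, the auxiliary function of that paper is the quadratic form
\[
\langle\Psi x,x\rangle=\E\int_0^\infty\ell(Y,KY)\ds,
\]
evaluated without restarts.

\begin{proposition}\label{pr:mf}
Let Assumption \ref{as1} hold. If $\Psi<P$, the class of schedules is safe. If $n=1$ and $\Psi>P$, equally spaced restarts with small enough spacing destabilize the system.
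\end{proposition}

\begin{proof}
Put $A_c=\wh A+\wh B\wh K$ and $C_c=\wh C+\wh D\wh K$. Under a schedule $\E[\bar XY^\top]=0$, so between restarts \eqref{R1} gives
\[
\tfrac{\dd}{\dd s}\E|Y|_P^2=\E|C_c\bar X|_P^2-\E\ell(Y,KY).
\]
Integrating this without restarts shows that $A_c^\top\Psi+\Psi A_c+C_c^\top PC_c=0$.

If $\Psi<P$, choose $\varepsilon\in(0,1)$ with $\Pi=(1-\varepsilon)\Psi+\varepsilon\wh P\le P$. By \eqref{R2}, the function $\E[|\bar X|_\Pi^2+|Y|_P^2]$ has derivative $-\E[\ell(Y,KY)+\varepsilon\wh\ell(\bar X,\wh K\bar X)]$ between restarts. At a restart it jumps by $\E\langle(\Pi-P)Y,Y\rangle\le0$. Integration proves safety.

If $n=1$, a stage of length $h$ multiplies $\E X^2$ by $1+(2A_c+C_c^2)h+o(h)$. The second claim follows from $2A_c+C_c^2=2|A_c|(\Psi/P-1)$.
\end{proof}

\section{Sharpness of the Thresholds}\label{Sec4}
\subsection{A Signal Whose Last Forecast Is Twice Too Large}
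Take a finite set of words $\mathbf k=(k_1,\dots,k_j)$ in the positive integers. We require it to contain the empty word and, with each nonempty $\mathbf k$, the word $\mathbf k^-=(k_1,\dots,k_{j-1})$. The associated {\em source} is the system
\[
\dd\xi_\emptyset=0,\qquad\dd\xi_{\mathbf k}=-k_j\xi_{\mathbf k}\ds+\xi_{\mathbf k^-}\dw,
\]
written as $\dd\xi=A_0\xi\ds+C_0\xi\dw$. Here $A_0$ is diagonal and $C_0$ is strictly triangular. Hence the operator $\cL_0\Pi=A_0\Pi+\Pi A_0+C_0^\top\Pi C_0$ on symmetric matrices has the simple eigenvalue $0$, and its other eigenvalues are negative. The source is stable on the invariant subspace $\{\xi_\emptyset=0\}$.

Extend $W$ to the real line, and let $\mathcal G_r$ be generated by its increments up to time $r$. The source has the stationary solution
\[
\xi_\emptyset=1,\qquad\xi_{\mathbf k}(s)=\int_{-\infty}^se^{-k_j(s-r)}\xi_{\mathbf k^-}(r)\dw(r),
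\]
and $\Sigma_0=\E[\xi(0)\xi(0)^\top]$ spans $\ker\cL_0^*$.

For an adapted process $\eta$ with finite second moments, let $\eta^\tau(s)$ be the value at $r=\tau(s)$ of the continuous martingale $\E[\eta(s)|\mathcal G_r]$. This is the forecast made at the last restart. Doob's inequality gives
\begin{equation}\label{doob}
\E|\eta^\tau(s)|^2\le4\E|\eta(s)|^2 .
\end{equation}
For an {\em output} $\eta=\langle\gamma,\xi\rangle$ of a stationary source, $\eta^\tau(s)=\langle\gamma,e^{A_0(s-\tau(s))}\xi(\tau(s))\rangle$.

\begin{lemma}\label{le:source}
For every $\varepsilon>0$, there are an output $\eta$ of a stationary source, a time $T$, and a rule $\tau$ that uses only increments of $W$ after time $0$, such that
\begin{equation}\label{twice}
\E\int_0^T|\eta^\tau-2\eta|^2\ds<\varepsilon\,\E\int_0^T\eta^2\ds .
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1: a game.} Fix $p\in(0,1)$. A fortune starts as a fair random sign, and at most $L$ rounds are played. With probability $p$ a round is lost: the fortune is halved and the game ends. Otherwise the fortune is multiplied by $(1-p/2)/(1-p)$. This is a martingale with mean zero.

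Let $\Xi$ be its final value, and $\Xi'$ its value after the last round won, or the initial sign if none is won. Then $\Xi'=2\Xi$ unless all rounds are won, in which case $\Xi'=\Xi$. With $\rho=(1-p/2)^2/(1-p)>1$,
\[
\E(\Xi'-2\Xi)^2=\rho^L,\qquad\E\Xi^2\ge\frac p4\sum_{j=0}^{L-1}\rho^j=\frac{1-p}p(\rho^L-1).
\]
Choose $L$ with $\rho^L\ge2$. The ratio of these two expectations is then at most $2p/(1-p)$.

{\em Step 2: a stationary signal.} Call $\sigma$ a {\em mark} if $r\mapsto W(r)-W(r-1)$ vanishes at $\sigma$ and nowhere in $(\sigma-2,\sigma)$. Marks are at least $2$ apart, and whether $\sigma$ is a mark depends on the increments in $[\sigma-3,\sigma]$. They occur with positive probability, since Wiener measure has full support.

After each mark $\sigma$, play the game at the dates $\sigma+j/(L+1)$, $1\le j\le L+1$, deciding each outcome by the latest increment of $W$. Let $\eta$ equal the final fortune on $[\sigma+1,\sigma+2)$, and $0$ outside such intervals. This process is bounded and adapted, and $\eta(s)$ is the time shift of $\eta(0)$. For each mark $\sigma\ge3$, the rule restarts at the first date of the game and after each round won.

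Fix $s\ge5$. Let $\sigma$ be the mark in $(s-2,s-1]$, with $\sigma=\infty$ if there is none; it is a stopping time. The martingale $\E[\eta(s)|\mathcal G_r]$ vanishes up to $\sigma$, and it equals the current fortune at the dates of that game. Hence $(\eta^\tau(s),\eta(s))$ is $(0,0)$ if $\sigma=\infty$, and otherwise has the conditional law of $(\Xi',\Xi)$. Using \eqref{doob} for $s<5$, we bound the ratio of the two integrals in \eqref{twice} by $2p/(1-p)+80/T$. This is less than $\varepsilon$ for small $p$ and large $T$.

{\em Step 3: realization.} The variable $\xi_{\mathbf k}(0)$ is an iterated Wiener integral. Its kernel is a product of exponentials of the gaps between successive times. The functions $e^{-kr}$, $k\ge1$, span a dense subspace of $L^2(0,\infty)$. By the chaos expansion \cite{Ito}, the variables $\xi_{\mathbf k}(0)$ thus span a dense subspace of $L^2(\mathcal G_0)$. Replace $\eta(0)$ by a close finite linear combination of them, and keep $\tau$ and $T$. By stationarity and \eqref{doob}, the strict inequality \eqref{twice} persists.
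\end{proof}

\subsection{Construction of the Plant}
\begin{theorem}\label{th:sharp}
Fix $0<\alpha\le\beta$, one of the two classes of rules, and its number $q$ from \eqref{q}. Consider the systems with $m=1$ and stable $[A,C]$ that satisfy Assumptions \ref{as1}, \ref{as2} and \eqref{sand}.

(i) If $q>1$, one of them is destabilized by a rule in the class.

(ii) If $q<1$, the supremum of $\cC(x;\tau)/\langle Px,x\rangle$ over these systems, the rules in the class and $x\ne0$ equals $1/(1-q^2)$.

For schedules, $n=1$ and equally spaced restarts suffice.
\end{theorem}

\begin{proof}
The case $q=0$ is trivial, so let $q>0$. For schedules, put $\mu=1$ and use the one-dimensional source with $\eta=\xi_\emptyset$, any $T$, and no restart in $(0,T)$. Then $\eta^\tau=\eta$. For general rules, put $\mu=2$ and use Lemma \ref{le:source}. In both cases $\eta^\tau/\mu$ is close to $\eta=\langle\gamma,\xi\rangle$ on $[0,T]$, in relative mean square.

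{\em Step 1: the weights.} If $\mu=1$, let $\vartheta$ be an endpoint of $[a,b]$ of largest modulus. If $\mu=2$, let $\vartheta$ be a maximizer in \eqref{q}, or $\vartheta=b$ when $\beta\ge2$. Take a symmetric $2\times2$ matrix $\Theta_0$ with eigenvalues $a,b$ and first diagonal entry $\vartheta$. With $e_1=(1,0)^\top$, we have $|\Theta_0e_1|^2=(a+b)\vartheta-ab>0$. Put
\[
z_*=\Big(\vartheta-\frac{1+\vartheta}\mu\Big)\frac{\Theta_0e_1}{|\Theta_0e_1|^2},\qquad d=z_*-e_1 .
\]
Then $|z_*|=1/q$, except when $\mu=2$ and $\beta\ge2$, where $|z_*|=(b-1)/(2b)<1$. For $\kappa>0$, define
\[
\begin{aligned}
y(x,u)&=\langle\gamma,x\rangle d+ue_1,&\nu(x,u)&=\kappa u-\kappa^{-1}d_1\langle\gamma,x\rangle,\\
\ell_0&=|y|^2+\kappa^2|x|^2,&\wh\ell_0&=\langle(I+\Theta_0)y,y\rangle+\alpha\kappa^2|x|^2 .
\end{aligned}
\]
The forms $\ell_0,\wh\ell_0$ are positive definite and satisfy \eqref{sand}. The cross terms cancel in $\ell_0+\nu^2$, so
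\begin{equation}\label{cancel}
\ell_0+\nu^2=Hu^2+\langle\Lambda x,x\rangle,\qquad H=1+\kappa^2,\quad\Lambda>0 .
\end{equation}
Since $\langle\Theta_0e_1,d\rangle=-(1+\vartheta)/\mu$, the minimizer in $u$ of $Hu^2+\wh\ell_0-\ell_0$ is
\[
\wh K_0x=k_0\langle\gamma,x\rangle,\qquad k_0=\frac{1+\vartheta}{\mu(H+\vartheta)} .
\]
With $u_0=k_0\eta^\tau$, set
\[
\cW_0=H\,\E\int_0^Tu_0^2\ds,\qquad\cZ_0=\E\int_0^T\ell_0(\xi,u_0)\ds .
\]
Choose first $\varepsilon$ in Lemma \ref{le:source} small, and then $\kappa$ small. Then $u_0$ is close to $\eta$ and $y(\xi,u_0)$ is close to $z_*\eta$. Thus $\cZ_0/\cW_0$ is as close to $|z_*|^2$ as we wish.

{\em Step 2: the plant.} Let $e_\emptyset$ be the coordinate vector of the empty word, $E=e_\emptyset e_\emptyset^\top$, and $\lambda=\tr(\Lambda\Sigma_0)$. For small $\delta>0$, consider
\begin{equation}\label{plant}
\dd X=\big(A_0-\tfrac12\delta^2\lambda E\big)X\ds+\big\{C_0X+\delta\nu(X,u)e_\emptyset\big\}\dw .
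\end{equation}
The matrix $\lambda E-\Lambda$ is orthogonal to $\Sigma_0$, so $\cL_0P_1=\lambda E-\Lambda$ has a symmetric solution. On $\{x_\emptyset=0\}$ this is a stable Lyapunov equation with negative definite right side. Hence $P_1$ is positive definite there, and $P=\delta^{-2}E+P_1>0$ for small $\delta$. Using $e_\emptyset^\top A_0=e_\emptyset^\top C_0=0$ and \eqref{cancel}, the coefficients of \eqref{plant} satisfy
\[
\begin{aligned}
2\langle Px,Ax\rangle+|Cx+Du|_P^2&=-\lambda x_\emptyset^2+\nu^2+\langle(\cL_0P_1)x,x\rangle+O(\delta)(|x|^2+u^2)\\
&=Hu^2-\ell_\delta(x,u),
\end{aligned}
\]
where the last equality defines a form $\ell_\delta\to\ell_0$. Write $\ell_\delta=\ell_0\circ V_\delta$ with linear maps $V_\delta\to I$, and put $\wh\ell_\delta=\wh\ell_0\circ V_\delta$.

These weights satisfy \eqref{sand}, and \eqref{R1} holds with $K=0$. Since $P>0$ and $\ell_\delta>0$, the pair $[A,C]$ is stable. So $A$ is Hurwitz, and Assumptions \ref{as1}, \ref{as2} hold. As $B=0$, identity \eqref{R3} shows that $\wh Kx$ minimizes $Hu^2+\wh\ell_\delta-\ell_\delta$. Hence $\wh K\to\wh K_0$ as $\delta\to0$.

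{\em Step 3: growth.} Restart at every $kT$, and repeat $\tau$ on $[kT,(k+1)T)$ with the increments of $W$ from that interval. Then $X((k+1)T)=\cM_kX(kT)$ for independent, identically distributed matrices $\cM_k$. Let $\cT_\delta\Sigma=\E[\cM_0\Sigma\cM_0^\top]$. By Gronwall's inequality, the solution of the closed loop converges in mean square, uniformly on $[0,T]$, to that of the source. In particular $\cT_\delta\to e^{T\cL_0^*}$.

The operator $\cT_\delta$ preserves the positive semidefinite cone. Its spectral radius $r_\delta$ is therefore an eigenvalue with an eigenvector $\Sigma_\delta\ge0$ \cite{BP}, which we normalize by $\tr\Sigma_\delta=\tr\Sigma_0$. Then $r_\delta\to1$, and $\Sigma_\delta\to\Sigma_0$ because the limiting eigenvalue is simple.

Write $\Sigma_\delta=\sum_ix_ix_i^\top$. Let $\cW_\delta$ and $\cZ_\delta$ be the sums, over the initial states $x_i$, of $H\E\int_0^Tu^2\ds$ and $\E\int_0^T\ell_\delta(X,u)\ds$. They depend on the $x_i$ only through $\Sigma_\delta$. Since $\xi(0)$ is independent of the later increments, they tend to $\cW_0$ and $\cZ_0$. It\^o's formula and \eqref{R1} give
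\begin{equation}\label{balance}
(r_\delta-1)\tr(P\Sigma_\delta)=\cW_\delta-\cZ_\delta .
\end{equation}
If $q>1$, we can arrange $\cW_\delta>\cZ_\delta$, so $r_\delta>1$. Then $\sum_i\E|X(kT;x_i)|^2=r_\delta^k\tr\Sigma_0$, which proves (i).

If $q<1$, we can arrange $\cW_\delta<\cZ_\delta$, so $r_\delta<1$. Summing over the periods and using \eqref{balance},
\[
\frac{\sum_i\cC(x_i;\tau)}{\sum_i\langle Px_i,x_i\rangle}=\frac{\cZ_\delta}{(1-r_\delta)\tr(P\Sigma_\delta)}=\frac1{1-\cW_\delta/\cZ_\delta}.
\]
This is arbitrarily close to $1/(1-q^2)$. Together with \eqref{bound}, it proves (ii).
\end{proof}

Theorems \ref{th:safe} and \ref{th:sharp} solve Problem (R), including the boundary cases.

\section{Restarts in a Random Environment}\label{Sec5}
The reason for restarting in \cite{LLX} is a changing environment. We now let $A,B,C,D$ be bounded progressively measurable processes. We keep Assumption \ref{as2} and constant positive definite weights, and assume that every initial state has an admissible control at time $0$.

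At $\tau_k$ the controller adopts the admissible plan $z^k$ that minimizes $\E J(\tau_k,X(\tau_k);\cdot)$, where the cost is zero on $\{\tau_k=\infty\}$. This plan exists and is unique. Indeed, the cost is the square of a norm equivalent to the $L^2$ norm, and the admissible pairs form a closed affine set that contains the tail of the preceding plan.

The mean of a quantity whose sign is still unknown can vanish, so a planner may see only part of the effect of a control. The next lemma shows how large the resulting error can be.

\begin{lemma}\label{le:hankel}
For every $\theta>0$, there are integers $N>M\ge1$ and a real matrix $G=(G_{ji})$, $1-M\le j\le N$, $1\le i\le N$, with operator norm at most $1/2$, $G\one\ne0$, and the following property. Write $y=G(w-\one)$ for $w\in\R^N$. Choose $w_1,\dots,w_N$ successively, taking $w_k$ from the minimizer over $(w_k,\dots,w_N)$ of
\begin{equation}\label{myopic}
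\sum_{i\ge k}w_i^2+\theta\sum_{j\le k}y_j^2 .
\end{equation}
Then the final vectors satisfy $|w|>|y|$.
\end{lemma}

\begin{proof}
Let $h_j=1/(j+1)$ for $0<|j+1|\le M+1$, and $h_j=0$ otherwise. Put $\Gamma=(h_{i+j})_{0\le i,j\le M}$ and $\Gamma'=(h_{i+j+1})_{0\le i,j<M}$. We first show that
\begin{equation}\label{det}
\big[(I-\lambda\Gamma)^{-1}\one\big]_0=\frac{\det(I+\lambda\Gamma')}{\det(I-\lambda\Gamma)} .
\end{equation}
In Cramer's rule, the numerator is the determinant of $I-\lambda\Gamma$ with its first column replaced by $\one$. Subtract from each row but the last the row below it, and expand along the first column. This leaves the determinant of the $M\times M$ matrix with entries
\[
\delta_{ik}-\delta_{i,k+1}+\lambda(h_{i+k+1}-h_{i+k+2}).
\]
The same matrix arises from $I+\lambda\Gamma'$ by subtracting from each column but the last the next column. This proves \eqref{det}.

At $\lambda=\mathrm ir$ with $r$ real, the left side of \eqref{det} has real part $[(I+r^2\Gamma^2)^{-1}\one]_0$. The right side has argument
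\[
\Phi(r)=\tr\arctan(r\Gamma)+\tr\arctan(r\Gamma').
\]
Put $S_M=\sum_{j=0}^Mh_j$. Then $\tr\Gamma+\tr\Gamma'=S_M$ and $\tr\Gamma'^2\le\tr\Gamma^2=S_M$. Since $\arctan x\ge x-x^2/2$ for all real $x$, we get $\Phi(r)\ge(r-r^2)S_M$. Now $S_M\to\infty$ and $\Phi(0)=0$. So we can fix $M$ and $0<r\le\min\{1/2,\sqrt\theta/20\}$ with $\Phi(r)=\pi/2$, and then
\begin{equation}\label{zero}
\big[(I+r^2\Gamma^2)^{-1}\one\big]_0=0 .
\end{equation}

Set $G_{ji}=r\theta^{-1/2}h_{i-j}$. The partial sums of $\sum_k k^{-1}\sin k\omega$ are bounded in modulus by $1+\pi<5$. The symbol of this Toeplitz matrix is thus bounded by $10r\theta^{-1/2}\le1/2$, and so is its norm. Its first row has exactly one nonzero entry, so $G\one\ne0$.

Suppose that $k\le N-M$ and $w_i=1$ for $i<k$. The variables beyond $w_{k+M}$ do not enter the second sum in \eqref{myopic}. The vector $\mathbf w=(w_k,\dots,w_{k+M})$ minimizes $|\mathbf w|^2+r^2|\Gamma(\mathbf w-\one)|^2$. Hence $\mathbf w-\one=-(I+r^2\Gamma^2)^{-1}\one$, and \eqref{zero} gives $w_k=1$. By induction, $|w|^2\ge N-M$. The last $M$ problems depend on $N$ only through a shift of indices. So $|w-\one|$, and with it $|y|$, is bounded independently of $N$. Take $N$ large.
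\end{proof}

\begin{theorem}\label{th:random}
Consider the setting of this section.

(i) If $\wh\ell\le\ell$, every rule satisfies $\E\int_0^\infty\wh\ell(X,u)\ds\le\min_uJ(0,x;u)$. In particular, the class of all rules is safe.

(ii) For every $\beta>1$, there is a system with $\ell=|x|^2+|u|^2$ and $\wh\ell=\beta\ell$ that is destabilized by a schedule.
\end{theorem}

\begin{proof}
(i) This is the usual receding-horizon argument. Put $\ell'=\ell-\wh\ell\ge0$. The $k$th plan minimizes
\[
J_k(z)=\E\int_{\tau_k}^\infty\big\{\wh\ell(z)+\ell'(z-\E_{\tau_k}[z])\big\}\ds .
\]
On $[\tau_{k+1},\infty)$, replacing $\E_{\tau_k}[z]$ by $\E_{\tau_{k+1}}[z]$ cannot increase the expected integral of $\ell'$. The tail of $z^k$ is admissible at $\tau_{k+1}$, so
\[
J_k(z^k)\ge\E\int_{\tau_k}^{\tau_{k+1}}\wh\ell(z^k)\ds+J_{k+1}(z^{k+1}).
\]
Sum over $k$, and note that $J_0(z^0)$ is a quadratic form in $x$.

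(ii) {\em Step 1: the plant.} Take $G$ from Lemma \ref{le:hankel} with $\theta=\beta-1$. The map $(\phi,w)\mapsto G(w-N^{-1/2}\phi\one)$ is a contraction, so it is a block of an orthogonal matrix
\[
U:(\phi,w^0,w)\mapsto(y,f).
\]
Here $w^0$ and $f$ are additional vectors, and $y=G(w-N^{-1/2}\phi\one)$ when $w^0=0$.

We use a complex state with coordinates $(\phi,w^0,w)$ and one complex control, that is, a real system of twice the size. Let $C=D=0$. On each unit time interval the plant does one of three things. It {\em writes} a coordinate: $A=0$ and $B$ is that coordinate vector, so the controller can give the coordinate any value. It {\em applies} an invertible matrix $V$: $B=0$ and $e^A=V$. Or it {\em rests}: $A=B=0$. While resting it may {\em toss} a sign, namely the sign of the increment of $W$. The following period, of length $T$, is repeated with fresh signs.
\begin{enumerate}
\item Restart. Write each coordinate of $w^0$. Toss $\epsilon_{1-M},\dots,\epsilon_0$.
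\item For $k=1,\dots,N$: toss $\epsilon_k$, restart, and write $w_k$.
\item Apply $U$, and multiply each $y_j$ by $\epsilon_j$. Rest for one interval $\mathcal I$.
\item Toss signs $\epsilon'_j$ and $\epsilon''$. Apply an invertible matrix, depending only on the $\epsilon'_j$, whose first output is $\sum_j\epsilon'_jf_j$. Multiply the state by $\epsilon''$.
\end{enumerate}
If $\phi^+$ is the first coordinate at the end of the period, then
\begin{equation}\label{fuel}
\E\big[|y|^2+|\phi^+|^2\big]=\E\big[|\phi|^2+|w^0|^2+|w|^2\big].
\end{equation}
The same holds conditionally at each restart in the period.

Let $\chi\ge0$ be smooth and $T$-periodic, supported within each period in $\mathcal I$, where it has integral $1$. Let $\Pi$ project onto the coordinates that hold $(\epsilon_jy_j)$ during $\mathcal I$. We use the weights
\[
\ell_\delta=\chi(s)|\Pi x|^2+\delta(|x|^2+|u|^2),\qquad\wh\ell_\delta=\beta\ell_\delta .
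\]
For fixed $\delta>0$, the change of variables $x\mapsto(\chi\Pi+\delta I)^{1/2}x$, $u\mapsto\delta^{1/2}u$ turns them into the stated weights and keeps the coefficients bounded. So it suffices to prove instability for small $\delta$. Constants below do not depend on $\delta\le1$.

{\em Step 2: reduction to one period.} Let $\mathcal V_\delta(x)$ be the minimum of $\E\int_0^\infty\ell_\delta\ds$ over admissible controls. Summing \eqref{fuel} over the periods gives $\mathcal V_\delta(x)\ge|\phi|^2$. Writing only zeros makes $\E|\phi|^2$ decay geometrically from period to period, because $G\one\ne0$. This control is admissible, and it shows that $\mathcal V_\delta(x)\le|\phi|^2+c\delta|x|^2$.

At a restart time $t<T$, the cost of any plan is at least
\begin{equation}\label{period}
\E_t\int_t^T\big\{\ell_\delta(z)+\theta\ell_\delta(\E_t[z])\big\}\ds+\E_t\mathcal V_\delta(X(T)).
\end{equation}
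Equality holds if the plan continues after $T$ with the minimizer that defines $\mathcal V_\delta$. Indeed, this continuation is linear in $X(T)$, with coefficients independent of $\mathcal F_T$. The sign $\epsilon''$ gives $\E_tX(T)=0$, so its conditional mean vanishes. Thus the optimal plan minimizes \eqref{period} on $[t,T]$. It is linear in $X(t)$, and its dependence on $W$ is confined to the current period. Consequently $X((k+1)T)=\cM_k^\delta X(kT)$, with independent, identically distributed matrices.

{\em Step 3: the limit $\delta\to0$.} By \eqref{fuel}, the expression \eqref{period} equals
\[
J^0=|\phi|^2+\E_t\big[|w^0|^2+|w|^2\big]+\theta\sum_j\big|\E_t[\epsilon_jy_j]\big|^2
\]
plus a remainder between $0$ and $c\delta\big(|X(t)|^2+\E_t\int_t^T|u|^2\ds\big)$.

Replace the values still to be written by their conditional means. This does not increase the second term of $J^0$. In the last sum it preserves the terms whose signs are known at $t$, and it removes the others. Hence the minimizer of $J^0$ is an $\mathcal F_t$-measurable linear function of $X(t)$, and it can be written with $|u|\le c|X(t)|$. At the first restart it sets $w^0=0$. At the restart before $w_k$ is written, given $w^0=0$, it solves \eqref{myopic} with $\one$ scaled by $N^{-1/2}\phi$.

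The functional $J^0$ exceeds its minimum by at least the conditional mean-square distance to the minimizer. So, at each restart, the squared error in the written values has conditional expectation at most $c\delta|X(t)|^2$. Induction over the $N+1$ restarts shows that $\cM_0^\delta\to\cM^0$ in $L^2$, where $\cM^0$ is the period map obtained from the minimizers of $J^0$.

By Lemma \ref{le:hankel} and \eqref{fuel}, this map satisfies $\E|\phi^+|^2=r_0|\phi|^2$ for every initial state, with a constant $r_0>1$. The operator $\Sigma\mapsto\E[\cM^0\Sigma(\cM^0)^\top]$ of the real system therefore has spectral radius at least $r_0$. By continuity, the spectral radius exceeds $1$ for small $\delta>0$, and the schedule destabilizes the system.
\end{proof}

\section{A Numerical Example}\label{Sec6}
The two kinds of restarts already differ for a scalar plant. Take
\[
\dd X=-9.5X\ds+(6X+u)\dw,\qquad\ell=x^2+u^2,\qquad\wh\ell=\beta\ell .
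\]
Then $P=1$, $K=-3$ and $\wh K=-6/(1+\beta)$. Put $\sigma=6+\wh K$. In a stage that starts from $1$, we have $\bar X(s)=e^{-9.5s}$, and $V=\sigma+3Y/\bar X$ solves $\dd V=3V\dw$ with $V(0)=\sigma$. A stage of deterministic length $h$ therefore multiplies the second moment by
\[
e^{-19h}\big[1+\tfrac19\sigma^2(e^{9h}-1)\big].
\]
For $\beta=3$ and $h=0.01$, this factor is about $1.0022$. The second moment grows exponentially, although every plan is optimal and stabilizing.

For $\beta=2$, the class of schedules is safe by Theorem \ref{th:safe}. Now restart whenever the state exceeds its planned mean by ten percent. Here $\sigma=4$, and $\tau_1$ is the first time at which $V=4.3$. Let $\omega=(3+\sqrt{161})/6$, the positive root of $4.5\,\omega(\omega-1)=19$. The martingale $e^{-19s}V(s)^\omega$ is bounded up to $\tau_1$, so optional stopping gives
\[
\E\big[X(\tau_1)^2;\tau_1<\infty\big]=1.1^2\,(4/4.3)^\omega\approx1.0015 .
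\]
By the strong Markov property, the expected costs of successive stages grow by this factor. Hence $\cC(1;\tau)=\infty$ for this rule, while the cost is uniformly bounded over all schedules.

\end{document}
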